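\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof and a Quadratic Algorithm for Balanced Clustering via Single Linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A good cluster is held together by strong similarities and is only weakly tied to the remaining data. Caraballo, D\'iaz-B\'a\~nez and Kroher measure this by the ratio of the heaviest edge leaving the cluster to the lightest edge of its maximum spanning tree. They showed that the problem of minimizing the worst ratio reduces to a maximum spanning tree of the graph, and that on $n$ nodes it can be solved in $O(k^2n^3)$ time for $k$ clusters and in $O(n^3)$ time when $k$ is free. We derive these results from one short lemma: the $2n-1$ clusters of the single-linkage hierarchy have ratio at most $1$, and all other clusters have ratio at least $1$. A standard recurrence then solves the problem for all $k$ at once in $O(n^2)$ time.
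\end{abstract}

\section{Introduction}

When data are grouped by similarity, a loose group may be acceptable if it lies far from everything else, whereas a group with close neighbors has to be tight. Caraballo, D\'iaz-B\'a\~nez and Kroher~\cite{CDK}, motivated by sensor networks, teams of robots and music collections, turned this requirement into the \emph{MinMax Clustering Problem}. Their main result is that it can be solved exactly in polynomial time. They first replace the graph by a maximum spanning tree and then run a dynamic program along that tree. This program meets clusters before they are complete, so it has to track the lightest inner edge and the heaviest outgoing edge of an unfinished cluster. Its correctness rests on three further lemmas and eight transition rules.

Here we split the spanning tree recursively at a lightest edge, and show that the sets produced in this way suffice to build an optimal clustering. The quality of each of them is known in advance, so no unfinished clusters arise. This gives both the reduction to the tree (Corollary~\ref{cor:tree}) and the polynomial algorithm (Theorem~\ref{thm:main}), for all connected graphs and with equal weights allowed. The running times $O(k^2n^3)$ and $O(n^3)$ of~\cite{CDK} both drop to $O(n^2)$. The only outside result we use is that a maximum spanning tree can be found in $O(n^2)$ time~\cite{Prim}.

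\subsection{Related work}

The sets just described form the single-linkage hierarchy, whose relation to spanning trees is classical; see Gower and Ross~\cite{GR} and Zahn~\cite{Zahn}. It is also well known that a sufficiently isolated cluster must belong to this hierarchy, and Lemma~\ref{lem:key}(b) is a form of that fact. In particular, Balcan, Blum and Vempala~\cite{BBV} showed that a clustering satisfying a stability condition consists of sets of the hierarchy. Awasthi, Blum and Sheffet~\cite{ABS} used this to solve center-based problems on perturbation-resilient instances, and recurrence~\eqref{eq:rec} below is the one they use. Agarwal et al.~\cite[Section~3.1]{ACMTW} present the same method, again for stable instances, by splitting a spanning tree from the top down as we do. Our bound on the running time is a standard count of pairs, used for instance by Xu and Yang~\cite{XY} for diameter partitioning.

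From~\cite{CDK} we take the idea of comparing with the value $1$. It is shown there that the optimum is at most $1$, and this is used to dismiss clusters that are disconnected in the spanning tree. Our contribution is to notice that the same comparison dismisses every cluster outside the hierarchy. For this objective, the method of~\cite{ABS} is therefore exact on every instance, with no stability assumption.

\section{Problem statement}

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ nodes and similarities $w:E\to(0,1)$. A similarity matrix corresponds to a complete graph. A \emph{cluster} is a nonempty set $C\subseteq V$ whose induced subgraph $G[C]$ is connected. An edge \emph{leaves} $C$ if exactly one of its ends is in $C$. Write
\begin{itemize}
\item $M(C)$ for the largest weight of an edge leaving $C$, with $M(V)=0$;
\item $\mu(C)$ for the smallest weight in a maximum spanning tree of $G[C]$, with $\mu(C)=1$ if $|C|=1$.\footnote{The choice of the tree does not matter. If an edge of one maximum spanning tree were lighter than all edges of another, exchanging it for a suitable edge of the second tree would make the first heavier.}
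\end{itemize}
A \emph{$k$-clustering} is a partition $\mathcal C$ of $V$ into $k$ clusters. Following~\cite{CDK}, clusters and clusterings are evaluated by
\[
\varphi(C)=\frac{M(C)}{\mu(C)}\qquad\text{and}\qquad
\Phi(\mathcal C)=\max_{C\in\mathcal C}\varphi(C).
\]
Let $\mathcal P(k,G)$ be the set of $k$-clusterings. For a prescribed $k$ with $1\le k\le n$, the MinMax Clustering Problem asks for a clustering attaining
\begin{equation}\label{prob:fixed}
\min\{\Phi(\mathcal C)\mid \mathcal C\in\mathcal P(k,G)\}.
\end{equation}
If the number of clusters is free, it asks for a clustering attaining
\begin{equation}\label{prob:free}
\min\{\Phi(\mathcal C)\mid \mathcal C\in\mathcal P(k,G),\ 2\le k\le n\}.
\end{equation}

\section{Properties of the optimal clustering}

Fix any maximum spanning tree $T$ of $G$. We define its \emph{pieces} recursively. The set $V$ is a piece. If $S$ is a piece with $|S|>1$, choose a lightest edge $e_S$ of the tree $T[S]$, breaking ties arbitrarily. The node sets $S'$ and $S''$ of the two components of $T[S]-e_S$ are pieces, called the \emph{children} of $S$ (see Figure~\ref{fig:pieces}). There are $2n-1$ pieces, each is a cluster, and any two are nested or disjoint.

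\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\foreach \v/\x in {a/0,b/1.3,c/2.6,d/3.9,e/5.2}
  \node[circle,draw,minimum size=6mm,inner sep=0pt] (\v) at (\x,-1.5) {$\v$};
\draw (a) -- node[above] {$0.5$} (b);
\draw (b) -- node[above] {$0.4$} (c);
\draw (c) -- node[above] {$0.1$} (d);
\draw (d) -- node[above] {$0.6$} (e);
\node (pV) at (11.4,0) {$abcde:0$};
\node (pabc) at (9.4,-1) {$abc:1/4$};
\node (pde) at (13.4,-1) {$de:1/6$};
\node (pab) at (8.4,-2) {$ab:4/5$};
\node (pc) at (10.4,-2) {$c:2/5$};
\node (pd) at (12.4,-2) {$d:3/5$};
\node (pe) at (14.4,-2) {$e:3/5$};
\node (pa) at (7.4,-3) {$a:1/2$};
\node (pb) at (9.4,-3) {$b:1/2$};
\draw (pV)--(pabc) (pV)--(pde) (pabc)--(pab) (pabc)--(pc)
      (pde)--(pd) (pde)--(pe) (pab)--(pa) (pab)--(pb);
\end{tikzpicture}
\caption{A tree and its pieces, each labeled with its value of $\varphi$. The optimal $3$-clustering is $\{abc,d,e\}$, of value $3/5$. Deleting the two lightest edges would give $\{ab,c,de\}$, of value $4/5$.}
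\label{fig:pieces}
\end{figure}

\begin{lemma}\label{lem:key}
Let $C\neq V$ be a cluster of $G$, and let $S$ be the smallest piece that properly contains~$C$.
\begin{enumerate}
\item[\textup{(a)}] If $C$ is a piece, then $\varphi(C)=\mu(S)/\mu(C)\le1$.
\item[\textup{(b)}] If $C$ is not a piece, then $\varphi(C)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every piece $R$ with $|R|>1$ we have
\begin{equation}\label{eq:mu}
\mu(R)=w(e_R)=\max\{w(f)\mid f\in E\text{ joins }R'\text{ to }R''\}.
\end{equation}
Indeed, $T$ remains a spanning tree of $G$ if we replace $T[R]$ by any spanning tree of $G[R]$, or $e_R$ by any edge joining $R'$ to $R''$. Neither replacement can increase its weight. Hence $T[R]$ is a maximum spanning tree of $G[R]$ and $e_R$ is a heaviest edge between $R'$ and $R''$, which is~\eqref{eq:mu}. As $e_R$ is lightest in $T[R]$, it follows that $\mu$ does not decrease from a piece to its children.

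(a) Here $C$ is a child of $S$. Let $f$ be an edge leaving $C$, and let $R$ be the smallest piece containing both ends of $f$. Then $R\supseteq S$ and $f$ joins $R'$ to $R''$, so $w(f)\le\mu(R)\le\mu(S)$. The edge $e_S$ leaves $C$ and attains this bound. Thus $M(C)=\mu(S)\le\mu(C)$.

(b) Here $C$ is contained in neither child of $S$. So every spanning tree of $G[C]$ has an edge joining $S'$ to $S''$, and~\eqref{eq:mu} gives $\mu(C)\le w(e_S)$. Since $C\subsetneq S$, some edge of the tree $T[S]$ leaves $C$, and so $M(C)\ge w(e_S)$.
\end{proof}

\begin{theorem}\label{thm:pieces}
For every $1\le k\le n$, some optimal $k$-clustering of $G$ consists of pieces.
\end{theorem}

\begin{proof}
A partition of $V$ into $k$ pieces exists: start from $\{V\}$ and, $k-1$ times, replace a piece having more than one node by its children. Let $\mathcal C^*$ minimize $\Phi$ among these partitions. Then $\Phi(\mathcal C^*)\le1$, by Lemma~\ref{lem:key}(a) and $\varphi(V)=0$. Any $k$-clustering with a cluster that is not a piece has value at least $1$, by Lemma~\ref{lem:key}(b). Hence $\mathcal C^*$ is optimal.
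\end{proof}

The reduction to the spanning tree \cite[Theorem~5 and Corollary~6]{CDK} is a by-product.

\begin{corollary}\label{cor:tree}
Let $T$ be any maximum spanning tree of $G$. Each of Problems~\eqref{prob:fixed} and~\eqref{prob:free} has the same optimal value on the weighted graph $T$ as on $G$.
\end{corollary}

\begin{proof}
Since $T$ is its own maximum spanning tree, we may use the same pieces for both graphs. By~\eqref{eq:mu} and Lemma~\ref{lem:key}(a), their values of $\varphi$ depend only on the weights $w(e_S)$, so these values agree in the two graphs. Now apply Theorem~\ref{thm:pieces} to $G$ and to $T$, for each $k$.
\end{proof}

\section{The algorithm}

It remains to find the best partition of $V$ into $k$ pieces. For a piece $S$ and $1\le l\le|S|$, let $F(S,l)$ be the minimum of $\max_{C\in\mathcal C}\varphi(C)$ over all partitions $\mathcal C$ of $S$ into $l$ pieces. Here $\varphi$ is always evaluated in the whole graph $G$. Every piece properly contained in $S$ lies in a child of $S$. A partition of $S$ into two or more pieces is therefore the same thing as a partition of $S'$ into pieces together with one of $S''$. Consequently,
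\begin{equation}\label{eq:rec}
F(S,1)=\varphi(S),\qquad
F(S,l)=\min_{\substack{i+j=l\\ 1\le i\le|S'|,\ 1\le j\le|S''|}}
\max\{F(S',i),\,F(S'',j)\}\quad(l\ge2).
\end{equation}
The algorithm computes $T$ and its pieces, and evaluates~\eqref{eq:rec} from the singletons up to $V$, storing a minimizing pair $(i,j)$ for each entry.

\subsection{Complexity of the algorithm}

We count comparisons and arithmetic operations at unit cost. Every entry of $F$ is $0$, an input weight, or a quotient of two input weights.

\begin{theorem}\label{thm:main}
Optimal clusterings for Problem~\eqref{prob:fixed}, for all $k=1,\dots,n$, and for Problem~\eqref{prob:free} can be computed in $O(n^2)$ total time.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:pieces}, the optimal values are $F(V,k)$ and $\min_{2\le k\le n}F(V,k)$, respectively.

Prim's algorithm~\cite{Prim} finds $T$ in $O(n^2)$ time. Each of the $n-1$ splits takes $O(n)$ time, by traversing $T[S]$. After that, \eqref{eq:mu} and Lemma~\ref{lem:key}(a) give the value of each piece in constant time. Computing all the entries $F(S,l)$ with $l\ge2$ takes constant time for each of the $|S'|\,|S''|$ pairs $(i,j)$. Any two nodes are separated by exactly one split, so
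\[
\sum_{S\text{ a piece},\ |S|>1}|S'|\,|S''|=\binom n2 .
\]
Finally, for each $k$, following the stored pairs down from $F(V,k)$ lists an optimal $k$-clustering in $O(n)$ time.
\end{proof}

\begin{remark}
For similarity matrices, no deterministic algorithm computes the optimal values asymptotically faster. Take $n\ge3$ and $k=n-1$. If all weights are $1/2$, the optimum is $1$. If any single weight is raised to $3/4$, it becomes $2/3$. So on the first input all $\binom n2$ weights must be read.
\end{remark}

\end{document}
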